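# The Price of Symmetric Routing in the Flow Refueling Location Problem and an Extension to Sequences of Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Flow Refueling Location Problem (FRLP), stations are placed so that vehicles of limited range can shuttle between given origins and destinations. The original model sends drivers back along the path they came by. The cyclic FRLP of Sugishita, Carvalho and Atallah drops this requirement and needs noticeably fewer stations in their experiments. We ask how large the saving can be: if $k$ stations serve all demands in the cyclic FRLP, how many may the original FRLP need?

We determine the order of growth for every deviation tolerance $\alpha$ and every lower bound $\lambda$ on the trip lengths, measured in travel ranges. If $(\alpha-1)\lambda<2$, no function of $k$ suffices. Otherwise, the answer has the order of the largest number of edges in a $k$-vertex graph with no cycle of length at most $2g$, where $g=\lfloor(\alpha+1)\lambda/(2\lambda+2)\rfloor$. This is $\Theta(k^2)$ when $\alpha\le3$. Giving the original FRLP a larger tolerance removes the saving exactly when that tolerance reaches $\min\{2\alpha,\alpha+1/\lambda\}$. In the Euclidean plane, with $\lambda=3/4$, the worst case over all tolerances is exactly $k(k+1)/2$. Finally, repeating a sequence of admissible cycles serves no demand that a single cycle cannot serve.

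## 1 Introduction

The Flow Refueling Location Problem (FRLP) goes back to Kuby and Lim [8]. A demand consists of drivers who travel repeatedly between two nodes of a road network, and it is served when the stations along their route keep the battery from running out. A planner either serves as much flow as a budget allows or serves all demands with as few stations as possible.

Most later work concerns models and solution methods. Capar et al. [3] gave a covering formulation, and Kim and Kuby [7] allowed detours up to a deviation tolerance. The resulting problem was solved by branch-and-price by Yıldız et al. [13], and by branch-and-cut by Arslan et al. [2] and Göpfert and Bock [6]. In these models the inbound path is the reverse of the outbound path. We refer to this setting as the *original FRLP*.

Sugishita, Carvalho and Atallah [11] introduced the *cyclic FRLP*, in which the two paths may differ. On a Californian network with tolerance $1.4$, it serves all demands with 9 stations, whereas the original FRLP needs 16. It also takes considerably longer to solve. They close by proposing a further model in which drivers repeat a sequence of several cycles.

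These experiments raise the question of how much a planner can lose by solving the simpler model. We call this loss the *price of symmetric routing*. We know of no earlier bound on it beyond the computations and the four-node example in [11]. Table 1 summarizes our results. The cyclic FRLP has tolerance $\alpha$, the original FRLP has a possibly different tolerance $\beta$, and every trip is at least $\lambda$ travel ranges long. Two quantities decide the answer:

$$\beta^*=\min\Big\{2\alpha,\ \alpha+\frac1\lambda\Big\},\qquad g=\Big\lfloor\frac{(\beta+1)\lambda}{2(\lambda+1)}\Big\rfloor. \tag{1}$$

**Table 1.** Worst-case number of stations in the original FRLP when $k$ suffice in the cyclic FRLP. Here $\gamma_g(k)$ is the largest number of edges in a $k$-vertex simple graph with no cycle of length at most $2g$.

| Network | Parameters | Stations needed |
|---|---|---|
| General | $\beta\ge\beta^*$ | at most $k$ |
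| General | $\beta<\beta^*$, $g=0$ | unbounded |
| General | $\beta<\beta^*$, $g\ge1$ | $\Theta(\gamma_g(k))$ |
| Euclidean plane | $\lambda=3/4$, worst case over $\beta=\alpha$ | exactly $k(k+1)/2$ |

For equal tolerances $\alpha=\beta\le3$, only two cases remain. If the detour allowed on the shortest trip is less than twice the travel range, the loss is unbounded. Otherwise it is quadratic. We also bound the flow that can be served under a budget, and we analyze the sequence model proposed in [11].

Our tools for general networks come from graph spanners. We use the greedy construction of Althöfer et al. [1], the high-girth obstruction of Peleg and Schäffer [10], and the distance oracle of Thorup and Zwick [12]. Lemma 5 is a variant of the light-spanner bounds of Chechik and Wulff-Nilsen [4] and Le and Solomon [9]. It borrows their idea of working scale by scale and treating vertices of high degree separately. We prove it in full because the exact boundaries in Table 1 allow no loss of stretch at the smallest scale.

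Section 2 defines the routing models. Section 3 treats general networks, Section 4 the plane, and Section 5 sequences of cycles. Section 6 gives concluding remarks.

## 2 Routing Models of the FRLP

Let $G=(N,A)$ be a connected undirected graph with positive edge lengths and shortest-path distance $\operatorname{dist}$. We take the travel range as the unit of length. As in [11], no edge is longer than $1$, and routes may revisit nodes. Every node may host a station.

A demand has an origin $o$, a destination $t\ne o$, a flow volume, and a *trip length* $D=\operatorname{dist}(o,t)$. A *cycle* for the demand is a walk from $o$ to $t$ followed by a walk from $t$ to $o$.

Fix a set $U\subseteq N$ of stations. A closed walk is *repeatable* if it visits $U$ and, when it is driven over and over, every stretch between consecutive visits to $U$ has length at most $1$. In the cyclic FRLP with tolerance $\alpha\ge1$, the demand is served if it has a repeatable cycle of length at most $2\alpha D$. The original FRLP also requires the inbound walk to be the reverse of the outbound walk. In both models, $U=N$ serves every demand.

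It is convenient to record only the stations on a route. A *chain* is a nonempty sequence $u_1,\dots,u_s$ of stations with $\operatorname{dist}(u_i,u_{i+1})\le1$ for all $i<s$. Its length is the sum of these distances. A chain used to go from $o$ to $t$ is called a *leg*. The *access distances* and the *length* of the leg are

$$p=\operatorname{dist}(o,u_1),\qquad p'=\operatorname{dist}(u_s,t),\qquad \ell=p+\sum_{i<s}\operatorname{dist}(u_i,u_{i+1})+p'.$$

A leg is *balanced* if $p\le1/2$ and $p'\le1/2$. Part (i) of the next lemma is the familiar half-battery rule (see [8, 11]).

**Lemma 1.**

(i) *A demand is served in the original FRLP with tolerance $\beta$ if and only if it has a balanced leg with $\ell\le\beta D$.*

(ii) *It is served in the cyclic FRLP with tolerance $\alpha$ if and only if it has either*

- (a) *two legs with $p_1+p_2\le1$, $p_1'+p_2'\le1$ and $\ell_1+\ell_2\le2\alpha D$, or*
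- (b) *one leg with $p+p'+D\le1$ and $\ell+D\le2\alpha D$.*

*Proof.* Take a repeatable cycle and reverse its inbound walk. List the stations on each of the two walks, endpoints included.

If both lists are nonempty, they are chains. The stretches around $o$ and $t$ have lengths at least $p_1+p_2$ and $p_1'+p_2'$, which gives (a). If one list is empty, that walk lies in a single stretch together with both ends of the other walk, which gives (b).

Conversely, joining consecutive points by shortest paths turns (a) or (b) into a repeatable cycle. Assertion (i) is the case of two identical walks. ∎

**Example 2.** Take nodes $u,v$ and demands $(o_i,t_i)$ for $i=1,\dots,m$. The edges $o_iu$ and $t_iv$ have length $1/3$, and the edges $o_iv$ and $t_iu$ have length $2/3$. Every trip has length $1$. With stations at $u$ and $v$, the cycles $(o_i,u,t_i,v,o_i)$ serve all demands with no deviation.

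If neither $o_i$ nor $t_i$ has a station, a balanced leg for demand $i$ must start at $u$ and end at $v$. Its length is then at least $5/3$. Hence the original FRLP needs at least $m$ stations for every tolerance below $5/3$.

## 3 Price of Symmetric Routing on General Networks

Fix $\alpha,\beta\ge1$ and $\lambda>0$, and define $\beta^*$ and $g$ by (1). In this section every trip has length at least $\lambda$, and implied constants depend only on $\alpha,\beta,\lambda$. The definition of $g$ is equivalent to

$$(2g-1)\lambda+2g\ \le\ \beta\lambda\ <\ (2g+1)(\lambda+1)+1. \tag{2}$$

We use the following standard facts for fixed $g\ge1$ (see [5]):

$$\gamma_g(k)=\Omega\big(k^{1+1/(2g)}\big),\qquad \gamma_g(k)=O\big(k^{1+1/g}\big). \tag{3}$$

The upper bound is attained for $g\in\{1,2,3,5\}$, and the girth conjecture of Erdős asserts this for all $g$. Taking disjoint unions shows that $\gamma_g$ is superadditive.

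### 3.1 Serving All Demands

Consider all instances in which $k$ stations suffice to serve every demand in the cyclic FRLP with tolerance $\alpha$. Let $F(k)$ be the supremum, over these instances, of the minimum number of stations that serve every demand in the original FRLP with tolerance $\beta$. Our main result is the following.

**Proposition 3.**

(i) *If $\beta\ge\beta^*$, then $F(k)\le k$. In fact, the same stations can be used.*

(ii) *If $\beta<\beta^*$ and $g=0$, then $F(k)=\infty$ for all sufficiently large $k$.*

(iii) *If $\beta<\beta^*$ and $g\ge1$, then $F(k)=\Theta(\gamma_g(k))$.*

The proof rests on four lemmas. The first makes a route symmetric without adding stations.

**Lemma 4.** *If $U$ serves a demand in the cyclic FRLP with tolerance $\alpha$, then the demand has a balanced leg in $U$ of length at most $\alpha D+\min\{1,\alpha D\}$.*

*Proof.* Suppose case (a) of Lemma 1 holds. Let $r=\min\{p_1,p_2\}\le1/2$, attained at station $a$, and let $r'=\min\{p_1',p_2'\}\le1/2$, attained at station $b$.

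At most one leg has $p_i>1/2$. Insert $a$ at the start of that leg. The new step has length at most $r+p_i\le1$, and the leg grows by at most $2r$. Likewise, append $b$ to a leg with $p_i'>1/2$.

Both legs are now balanced, and their total length is at most $2\alpha D+2r+2r'$. So one has length at most $\alpha D+r+r'$. Finally, $r+r'\le1$ and $r+r'\le\min\{\ell_1,\ell_2\}\le\alpha D$.

Suppose case (b) holds, and let $u,u'$ be the first and last stations of the leg. Then $\operatorname{dist}(u,u')\le p+D+p'\le1$.

- If $p,p'\le1/2$, use the leg $(u,u')$.
- If $p>1/2$, then $\operatorname{dist}(o,u')\le D+p'<1/2$, and we use the leg $(u')$.
- If $p'>1/2$, use the leg $(u)$ for the same reason.

The chosen leg is balanced. Its length is at most $\min\{\ell,2\}\le2\min\{\alpha D,1\}$, which implies the bound. ∎

The next lemma selects the pairs of stations that we will connect. In a graph on stations, an edge $xy$ is given length $\operatorname{dist}(x,y)$.

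**Lemma 5.** *Let $g\ge1$ and $K\ge2$. Let $U$ be a set of $k$ stations, any two of which are joined by a chain in $U$. There are sets $U=U_0\supseteq U_1\supseteq\cdots$ and graphs $S_i$ on $U_i$ with the following properties.*

(i) *Each station of $U_i$ is at distance less than $2^{i+1}$ from $U_{i+1}$.*

(ii) *Any $x,y\in U_i$ with $\operatorname{dist}(x,y)\le K2^i$ are joined in $S_i$ by a path of length at most $(2g-1)\operatorname{dist}(x,y)$.*

(iii) *The edges of all the $S_i$ have total length $O(\gamma_g(k))$, with a constant depending only on $g$ and $K$.*

*Proof.* We may assume $k\ge2$. For $i\ge1$, let $U_i$ be a maximal subset of $U_{i-1}$ with pairwise distances at least $2^i$. This gives (i).

To build $S_i$, scan the pairs of $U_i$ at distance at most $K2^i$ in order of nondecreasing distance. Add a pair as an edge unless it is already joined by a path with at most $2g-1$ edges. Then (ii) holds, and $S_i$ has no cycle with at most $2g$ edges.

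For (iii) it suffices to show

$$\sum_i2^i|E(S_i)|=O(\gamma_g(k)). \tag{4}$$

The terms $i=0,1$ contribute at most $3\gamma_g(k)$. Since $U$ has diameter at most $k-1$, it remains to consider the scales $2\le i<\log_2k$.

Let $B(x,r)$ be the set of stations of $U$ at distance less than $r$ from $x$. Breadth-first search along chains shows that $|B(x,r)|\ge r$ for $x\in U$ and integers $1\le r\le k$. The sets $B(x,2^{i-1})$, $x\in U_i$, are disjoint. Hence $2^i|U_i|\le2k$.

Put $\omega=\lceil(\log_2k)/(4g)\rceil$. Call $(x,i)$ *heavy* if $x$ has degree at least $2^\omega$ in $S_i$. At each scale, edges with a non-heavy end contribute at most $2^{\omega+1}k$ to (4). Their total contribution is $O(k^{1+1/(4g)}\log k)$, which is $O(\gamma_g(k))$ by (3).

Let $h_i$ be the number of heavy pairs at scale $i$. By superadditivity, the number of edges between them is at most $\gamma_g(h_i)\le2h_i\gamma_g(k)/k$. We therefore need $\sum_i2^ih_i=O(k)$. Split the scales into at most $4g$ windows of the form $i_0\le i<i_0+\omega$. It is enough to prove the bound for one window.

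If $(y,l)$ is heavy and $l\ge i_0$, the disjoint sets $B(z,2^{l-1})$ around its neighbors $z$ give

$$|B(y,(K+1)2^l)|\ge2^{\omega+i_0-1}. \tag{5}$$

Let $c$ be the smallest integer with $2^{c-2}\ge K+2$. The *core* of $(x,i)$ is $B(x,2^{i-2})$. Call a heavy pair $(x,i)$ *old* if its core meets the core of a heavy pair $(y,l)$ with $i_0\le l\le i-c$.

For an old pair, $(K+2)2^l\le2^{i-2}$, so the set in (5) lies inside $B(x,2^{i-1})$. Each scale thus has at most $k2^{1-\omega-i_0}$ old pairs. The sum of $2^i$ over all old pairs in the window is at most $2k$.

Now consider the heavy pairs in the window that are not old. Their cores are disjoint within a scale, and also between scales that differ by $c$ or more. So each station lies in at most $c$ of these cores. A core at scale $i$ has at least $2^{i-2}$ stations, so the sum of $2^i$ over these pairs is at most $4ck$. This proves (4). ∎

**Lemma 6.** *If $g\ge1$, then $F(k)=O(\gamma_g(k))$.*

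*Proof.* Let $U$, with $|U|\le k$, serve all demands in the cyclic FRLP. Partition $U$ into classes, two stations being in the same class when a chain joins them. Apply Lemma 5 to each class with $K=16\lambda+4$.

For each edge $xy$ of each $S_i$, take a shortest $x$–$y$ path in $G$. Add a minimal set of stations on it that makes it a chain. By minimality, the predecessor and successor of each added station are more than $1$ apart. Summing these inequalities shows that at most $2\operatorname{dist}(x,y)$ stations are added. By Lemma 5(iii) and superadditivity, there are $O(\gamma_g(k))$ stations in total.

We show that every demand is now served. By Lemma 4, there are stations $a,b$ in one class with $\operatorname{dist}(o,a)\le1/2$ and $\operatorname{dist}(b,t)\le1/2$. Put $\sigma=2g-1$ and $R_i=2^{i+1}-2$. Let $i\ge0$ be the largest integer with

$$\lambda(1+4R_i)\le D. \tag{6}$$

It exists because $R_0=0$, and its maximality gives $D<16\lambda2^i$.

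Lemma 5(i) gives stations $a=a_0,a_1,\dots,a_i$ with $a_l\in U_l$ and $\operatorname{dist}(a_l,a_{l+1})<2^{l+1}$. These distances sum to at most $R_i$. By Lemma 5(ii), a chain of length at most $\sigma R_i$ joins $a$ to $a_i$. Define $b_i$ in the same way. Then

$$\operatorname{dist}(a_i,b_i)\le D+1+2R_i\le K2^i, \tag{7}$$

so Lemma 5(ii) also applies to $a_i$ and $b_i$. Concatenating the three chains gives a balanced leg of length at most

$$1+2\sigma R_i+\sigma(D+1+2R_i)\ \le\ \sigma D+2g(1+4R_i)\ \le\ \Big(\sigma+\frac{2g}{\lambda}\Big)D\ \le\ \beta D. \tag{8}$$

The last two steps use (6) and (2). ∎

One construction gives both lower bounds. In the next lemma, two parallel edges count as a cycle of length $2$, so they are permitted exactly when $g=0$.

**Lemma 7.** *Suppose $\beta<\beta^*$. Let $\Gamma$ be a bipartite multigraph with $\nu$ vertices, $m\ge1$ edges, and no cycle of length at most $2g$. There is an instance with $m$ demands in which*

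(i) *$O(\nu)$ stations serve all demands in the cyclic FRLP with tolerance $\alpha$;*

(ii) *any $s$ stations serve at most $s$ demands in the original FRLP with tolerance $\beta$.*

*Proof.* We first choose $D>\max\{\lambda,1/\alpha\}$ such that

$$\beta D<1+\min\{\alpha D,\ (2g+1)(D+1)\}. \tag{9}$$

At $D=\lambda$, inequality (9) follows from $\beta<\alpha+1/\lambda$ and (2). At $D=1/\alpha$, it follows from $\beta<2\alpha$. By continuity, any $D$ slightly above the larger of these two values will do.

Let $V,W$ be the two sides of $\Gamma$. Build two disjoint stars whose arms are paths of length $(\alpha D-1)/2$:

- the first has hub $h$ and leaves $a_v$ for $v\in V$ and $b_w'$ for $w\in W$;
- the second has hub $h'$ and leaves $a_v'$ for $v\in V$ and $b_w$ for $w\in W$.

For each edge $e=vw$ of $\Gamma$, create a demand $(o_e,t_e)$ and join $o_e$ to $t_e$ by a path of length $D$, called *road $e$*. The nodes of this road, ends included, are *private* to $e$. Add edges $o_ea_v$ and $t_eb_w$ of length $1/2-\delta$, and edges $o_ea_v'$ and $t_eb_w'$ of length $1/2+\delta$.

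Each arm and road is divided into the fewest equal edges of length at most $1$. We take $\delta>0$ smaller than these edge lengths, smaller than $\min\{1/4,D/2\}$, and small enough that

$$\beta D<1-2\delta+\min\{\alpha D,\ (2g+1)(D+1-2\delta)\}. \tag{10}$$

A *passage* is a simple path between two leaves whose interior nodes are private. A passage either has one interior node and length $1$, or crosses a whole road and has length at least $D+1-2\delta>1$. A simple path between leaves consists of passages and of transits through a hub, each transit having length $\alpha D-1$. If its ends are in different stars, it contains a passage.

We check that $\operatorname{dist}(o_e,t_e)=D$. A simple $o_e$–$t_e$ path that crosses a road has length at least $D$. Any other such path goes through a hub. Its first and last edges have total length at least $1$, unless they lead to $a_v$ and $b_w$, in which case it contains a passage. Either way, its length is at least $\alpha D\ge D$.

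(i) Place stations at all $O(\nu)$ nodes of the two stars. The cycle

$$o_e\to a_v\to h\to b_w'\to t_e\to b_w\to h'\to a_v'\to o_e$$

is repeatable and has length $2\alpha D$.

(ii) It suffices to show that demand $e$ is unserved when none of its private nodes has a station. The only non-private node of $e$ within distance $1/2$ of $o_e$ is $a_v$, and the only one within $1/2$ of $t_e$ is $b_w$. A balanced leg must therefore start at $a_v$ and end at $b_w$.

Join its consecutive stations by shortest paths. None of these paths uses an edge of road $e$, since it would then have length at least $D+1-2\delta>1$. The resulting walk contains a simple path $P$ from $a_v$ to $b_w$ that does not cross road $e$.

The ends of $P$ are in different stars. If $P$ visits a hub, it has a transit and a passage, so its length is at least $\alpha D$. Otherwise, the roads crossed by $P$ form a walk from $v$ to $w$ in $\Gamma-e$. Every cycle of the bipartite graph $\Gamma$ has at least $2g+2$ edges, so $P$ crosses at least $2g+1$ roads. In both cases, (10) shows that the leg is longer than $\beta D$. ∎

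*Proof of Proposition 3.*

(i) For $D\ge\lambda$ we have $\alpha D+\min\{1,\alpha D\}\le\beta^*D$. Apply Lemmas 4 and 1.

(ii) Apply Lemma 7 to two vertices joined by arbitrarily many parallel edges.

(iii) The upper bound is Lemma 6. For the lower bound, let $k$ be large and choose $\nu\le k$ with $\nu=\Omega(k)$ such that Lemma 7(i) uses at most $k$ stations. Take a graph attaining $\gamma_g(k)$. By averaging, some $\nu$ of its vertices span at least $\frac{\nu(\nu-1)}{k(k-1)}\gamma_g(k)$ edges. Let $\Gamma$ be a bipartite subgraph containing at least half of these edges, and apply Lemma 7. ∎

In case (iii), the exponent of $k$ is thus $2$, $3/2$, $4/3$ and $6/5$ for $g=1,2,3$ and $5$, respectively. For any other $g$, the statement $F(k)=\Theta(k^{1+1/g})$ is equivalent to the girth conjecture for that $g$.

### 3.2 Maximizing Served Demand

We next limit the original FRLP to $O(k)$ stations and ask how much flow it retains. We use the following result of Thorup and Zwick [12]. For every metric space $(X,\operatorname{dist})$ with $m$ points and every integer $g\ge1$, there are sets $T(x)\subseteq X$, $x\in X$, of total size $O(gm^{1+1/g})$, such that any $x,y\in X$ have a point $z\in T(x)\cap T(y)$ with

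$$\operatorname{dist}(x,z)+\operatorname{dist}(z,y)\le(2g-1)\operatorname{dist}(x,y).$$

**Proposition 8.** *Let $g\ge1$.*

(i) *If $k$ stations serve flow $f$ in the cyclic FRLP with tolerance $\alpha$, then $O(k)$ stations serve flow $\Omega(fk^{-1/g})$ in the original FRLP with tolerance $\beta$.*

(ii) *If $\beta<\beta^*$ and $k$ is large, there is an instance in which $k$ stations serve all flow in the cyclic FRLP, while any $s$ stations serve a fraction $O(s/\gamma_g(k))$ of it in the original FRLP.*

*Proof.* (i) Discard the unserved demands. Keep the classes and the notation $\sigma,K,R_i$ from the proof of Lemma 6.

In a class of $k'$ stations, let $X_i$ be a maximal subset in which no two stations are joined by a chain with at most $R_i$ steps. Suppose $|X_i|\ge2$. The sets of stations within $R_i/2=2^i-1$ steps of the members of $X_i$ are disjoint, and each has at least $2^i$ elements. Hence $|X_i|\le k'/2^i$.

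Apply the result of [12] to each such $X_i$. For $z\in X_i$, consider all $x\in X_i$ with $z\in T(x)$ and $\operatorname{dist}(x,z)\le\sigma K2^i$. The *bundle* $(i,z)$ is the set of stations needed to turn shortest paths from $z$ to these $x$ into chains, as in Lemma 6.

A bundle has at most $2\sigma K2^i|X_i|=O(k)$ stations. The bundles of one class have total size

$$\sum_iO\big(2^i(k'/2^i)^{1+1/g}\big)=O\big((k')^{1+1/g}\big).$$

All bundles can therefore be packed into $O(k^{1/g})$ groups of $O(k)$ stations each.

Fix a demand, with $a$, $b$ and $i$ as in Lemma 6. Let $x,y\in X_i$ be within $R_i$ steps of $a$ and $b$, respectively. They satisfy the distance bound (7). If $x\ne y$, a single bundle joins them by a chain of length at most $\sigma\operatorname{dist}(x,y)$. If $x=y$, no bundle is needed. In either case the resulting balanced leg obeys the length bound (8).

So every demand is served by the given stations together with at most one bundle. The best group, added to the given stations, serves flow $\Omega(fk^{-1/g})$.

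(ii) Give unit flow to every demand in the instance used for Proposition 3(iii), and apply Lemma 7(ii). ∎

For $s=O(k)$, the two bounds match whenever the girth conjecture holds for $g$, and in particular for $g\in\{1,2,3,5\}$.

## 4 Price of Symmetric Routing in the Plane

With equal tolerances and $\lambda=3/4$, Proposition 3 gives an unbounded price for every $\alpha<11/3$. Geometry changes this. Suppose vehicles move freely in the Euclidean plane and any point may host a station. There are still finitely many demands, and Lemma 1 holds with the same proof. The outbound and inbound legs can now be averaged.

**Proposition 9.** *Consider instances in the plane whose trips have length at least $3/4$.*

(i) *Every demand served by $U$ in the cyclic FRLP is served by $\{(u+v)/2:u,v\in U\}$ in the original FRLP with the same tolerance.*

(ii) *For every $k\ge1$, there are a tolerance and an instance for which serving all demands takes exactly $k$ stations in the cyclic FRLP and exactly $k(k+1)/2$ in the original FRLP.*

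*Proof.* (i) In case (a) of Lemma 1, repeat the last station of one leg until the two legs $u_1,\dots,u_s$ and $v_1,\dots,v_s$ have equally many terms. By convexity of the norm, the points $(u_i+v_i)/2$ form a chain. Its access distances are at most $(p_1+p_2)/2$ and $(p_1'+p_2')/2$, so it is a balanced leg. Its length is at most $(\ell_1+\ell_2)/2\le\alpha D$.

In case (b), let $u,u'$ be the first and last stations, and let $m$ be their midpoint. Choose coordinates with $t-o=(D,0)$. Put $a=u-o$, $b=t-u'$ and $z=a-b$. Then

$$2(m-o)=(D,0)+z,\qquad 2(t-m)=(D,0)-z,\qquad |z|\le|a|+|b|\le1-D\le\tfrac14.$$

Hence the leg $(m)$ is balanced. We have $D\pm z_1\ge1/2$, and $\sqrt{x^2+y^2}\le x+y^2$ for $x\ge1/2$. So this leg has length at most $D+z_2^2$.

The given leg satisfies $\ell-D\ge(|a|-a_1)+(|b|-b_1)$. Also $a_2^2\le2|a|(|a|-a_1)$, and likewise for $b$. The Cauchy–Schwarz inequality gives

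$$z_2^2\le(|a_2|+|b_2|)^2\le2(|a|+|b|)(\ell-D)\le\tfrac12(\ell-D).$$

The leg $(m)$ therefore has length at most $(\ell+D)/2\le\alpha D$.

(ii) Let $M=k(k+1)/2$ and $x_i=(2^{-i},0)$ for $i=1,\dots,k$. The $M$ midpoints $m_{ij}=(x_i+x_j)/2$, $i\le j$, are distinct. Choose $c>0$ so that the open discs of radius $c$ around them are disjoint. Let $\Theta$ be a set of $M^2$ pairwise nonparallel unit vectors.

For a small $\varepsilon>0$, put $D=\sqrt{1-\varepsilon^2}$ and $\alpha=1/D$. For all $i\le j$ and $\theta\in\Theta$, create the demand

$$o=\varepsilon m_{ij}-\tfrac D2\theta,\qquad t=\varepsilon m_{ij}+\tfrac D2\theta.$$

Place stations at the points $u_i=\varepsilon x_i$. By the parallelogram law,

$$|o-u_i|^2+|o-u_j|^2=\tfrac12\big(D^2+|u_i-u_j|^2\big)\le\tfrac12.$$

Thus $|o-u_i|+|o-u_j|\le1$, and the same holds for $t$. The legs $(u_i)$ and $(u_j)$ satisfy case (a) of Lemma 1, so these $k$ stations serve all demands in the cyclic FRLP.

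Now take any set $U'$ of fewer than $M$ stations. For some midpoint $m=m_{ij}$, every station of $U'$ is at distance at least $c\varepsilon$ from $\varepsilon m$. Suppose the demand with midpoint $\varepsilon m$ and direction $\theta$ has a balanced leg of length at most $\alpha D=1$. Let $u,u'$ be its first and last stations. Write $z=u'-u$ and $\xi(y)=\langle y-\varepsilon m,\theta\rangle$. Since $1-D\le\varepsilon^2$, the access and length conditions give

$$\xi(u)\le\varepsilon^2/2,\qquad \xi(u')\ge-\varepsilon^2/2,\qquad |z|-\langle z,\theta\rangle\le\varepsilon^2.$$

There are two cases.

- If $|\xi(u)|\le\varepsilon^{3/2}$, then $|\cos\angle(u-\varepsilon m,\theta)|\le\sqrt\varepsilon/c$.
- Otherwise $\xi(u)<-\varepsilon^{3/2}$. Then $|z|\ge\langle z,\theta\rangle\ge\varepsilon^{3/2}/2$, and so $\cos\angle(z,\theta)\ge1-2\sqrt\varepsilon$.

Take $\varepsilon$ small enough, in terms of $c$ and $\Theta$ only, that $D\ge3/4$ and that no nonzero vector satisfies the same angle condition for two members of $\Theta$. Each station then accounts for at most one direction in the first case. Each ordered pair of distinct stations accounts for at most one direction in the second.

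At most $|U'|^2<M^2$ of the demands with this midpoint are served. The original FRLP thus needs at least $M$ stations. By (i), it needs exactly $M$, and the cyclic FRLP cannot do with fewer than $k$. ∎

## 5 Sequences of Cycles

Sugishita et al. [11] propose letting a driver repeat a sequence $r_1,\dots,r_n$ of cycles, so that only their concatenation has to be repeatable. The tolerance can be read in two ways. Either each $r_i$ must be acceptable to the driver, or only the total length is bounded, by $2n\alpha D$. We call the second reading the *averaged model*.

**Proposition 10.**

(i) *If the concatenation of $r_1,\dots,r_n$ is repeatable, then some $r_i$ is repeatable. This also holds on directed networks.*

(ii) *For $\lambda\ge1$, Propositions 3 and 8 remain true, with constants independent of $n$, when the cyclic FRLP is replaced by the averaged model.*

*Proof.* (i) Drive the concatenation periodically. Let $s_i$ be the distance driven since the last station when $r_i$ begins, with $s_i=0$ if $o$ is a station. Since $s_{n+1}=s_1$, some $i$ has $s_{i+1}\le s_i$.

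This $r_i$ visits a station, as otherwise $s_{i+1}>s_i$. Let $p$ be the distance along $r_i$ to its first station, so that $s_i+p\le1$. When $r_i$ is repeated on its own, the only new stretch runs from its last station to its first. That stretch has length $s_{i+1}+p\le1$.

(ii) The lower bounds persist because one cycle can be listed $n$ times. The upper bounds use the cyclic FRLP only through Lemma 4, so we extend that lemma.

Since $D\ge1$, each of the $2n$ outbound and inbound walks contains a station. Otherwise it would lie strictly inside a stretch, and that stretch would be longer than $1$. We obtain $2n$ legs of total length at most $2n\alpha D$. They are matched in pairs at $o$, and the access distances in each pair sum to at most $1$. The same holds at $t$.

Let $r$ and $r'$ be the smallest access distances at $o$ and $t$, and balance the legs as in Lemma 4. At most $n$ legs change at each end, so the total length grows by at most $2n(r+r')$. Some balanced leg then has length at most $\alpha D+r+r'$. As before, $r+r'\le\min\{1,\alpha D\}$. ∎

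Under the first reading, Proposition 10(i) shows that the sequence model serves exactly the same demands as the cyclic FRLP. This holds for every placement of stations and every family of acceptable cycles.

## 6 Conclusions

We determined how many stations the symmetric routing assumption can cost in the FRLP. On general networks the cost is zero, unbounded, or of the order of the extremal function for girth, and we located the boundaries between these cases exactly. In the plane, for trips of at least three quarters of the range, the midpoints of pairs of stations always suffice, and their number cannot be reduced in the worst case.

Sequences of cycles add nothing when each cycle must be acceptable. When the tolerance is averaged and trips are at least one range long, they leave the worst-case comparison with the original FRLP unchanged.

Two questions remain. The tight instances in the plane use a tolerance that approaches $1$ as $k$ grows, so the exact price there at a fixed tolerance is open. We also have not determined how much the averaged model can save over the cyclic FRLP itself.
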